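# Where Should the Ray Start? Flip Sequences on Deformed and Expanded Octahedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The OCTANE heuristic finds the first facet of the $n$-dimensional octahedron met by a ray in at most $2n$ sign flips. We ask how much a good starting point for the ray helps when the octahedron is deformed. On the polar of the Klee–Minty cube with a fixed parameter $\varepsilon<1/2$, a ray from the center allows exponentially many flips. We prove that from the best starting point the worst case, over all directions and all flip rules, is $\Theta(n^{1+\alpha})$, where $\alpha=\log 2/\log(1/\varepsilon)$. A uniformly random starting point gives the same order in expectation. In particular, the longest monotone path on the best projective image of the Klee–Minty cube has length $\Theta(n^{1+\alpha})$. We also bound flip sequences on expanded octahedra, and construct a deformed octahedron with no good starting point.

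## 1 Introduction

Few pivoting procedures are known to be fast however the pivots are chosen. One of them is Algorithm First-Facet, which goes back to Balas [2] and is the first step of the OCTANE heuristic of Balas, Ceria, Dawande, Margot and Pataki [3]. Given a ray that starts inside the regular octahedron, it passes from a facet to an adjacent one whose hyperplane the ray meets earlier, as long as this is possible. It stops after at most $2n$ such flips [3, Lemma 3.7].

This bound does not survive a deformation of the octahedron. For a ray that starts at the center, First-Facet is the simplex method on the cube, and Klee and Minty [13] showed that a slight deformation makes that method exponential. But OCTANE has no reason to start at the center: its rays start at fractional solutions, which change from call to call. This suggests a question. Can one choose the starting point in a deformed octahedron, *before* the direction and the flip rule are known, so that all flip sequences are short? If so, how short?

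In this paper we answer the question for the polar of the Klee–Minty cube, up to a constant factor. Fix its parameter $\varepsilon\in(0,\frac12)$ and put
$$\alpha=\frac{\log 2}{\log(1/\varepsilon)}\in(0,1).$$
From an explicit starting point, every flip sequence for every direction has length $O(n^{1+\alpha})$. The same bound holds for the expected worst case from a uniformly random starting point. No starting point achieves a smaller order. For $\varepsilon=1/3$ the exponent is $1.6309\ldots$.

Moving the starting point amounts to transforming the cube projectively. Thus, on the average, a projective image of the Klee–Minty cube has only subquadratic simplex paths, for all objectives and all pivot rules at once. To our knowledge, neither the best nor the average projective image of this cube has been studied before.

In Section 2 we fix notation and discuss earlier work. Section 3 proves the two bounds. The upper bound covers a class of triangular deformations with geometrically decaying coefficients, which also contains cubes of Goldfarb [12]. In Section 4 we turn to the expanded octahedron. We bound the number of single and double flips by $O(n^2)$, a point left unsettled in [3], and show that for larger flips the starting point again separates polynomial from exponential behavior. Section 5 gives a deformed octahedron, outside our class, on which every starting point allows exponentially many flips.

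## 2 Basic setting

Let $C\subseteq\mathbb R^n$ be a polytope with $0$ in its interior, and let
$$C^*=\{x : yx\le 1\ \ \forall y\in C\}$$
be its polar. We identify the facets of $C^*$ with the vertices of $C$. For a *starting point* $\bar x\in\operatorname{int}C^*$ and a direction $a$, define
$$P(y)=1-y\bar x,\qquad Q(y)=ya,\qquad \tau(y)=Q(y)/P(y).$$
Here $P>0$ on $C$. If $\tau(y)>0$, the ray $\bar x+\lambda a$ meets the hyperplane of facet $y$ at $\lambda=1/\tau(y)$. So facets with larger $\tau$ are met earlier.

A *run* from $\bar x$ is a path in the graph of $C$ along which $\tau$ increases strictly, for some $a$. Its length is its number of edges. We denote by $h(C,\bar x)$ the greatest length of a run from $\bar x$.

First-Facet visits only facets with $\tau>0$, but this makes little difference. The part of a run on which $\tau<0$, read backwards, is a run with $\tau>0$ for the direction $-a$. Hence the worst case of First-Facet lies between $\frac12h(C,\bar x)-1$ and $h(C,\bar x)$.

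The projective map $y\mapsto y/P(y)$ turns $\tau$ into the linear objective $a$, as in Charnes and Cooper [7]. Thus $h(C,\bar x)$ is the *height* [6] of the image of $C$: the greatest length of a monotone path, over all linear objectives. Every projective transformation whose denominator does not vanish on $C$ is one of these maps followed by an affine one. Therefore $\min_{\bar x}h(C,\bar x)$ is the least height of a projective image of $C$.

We now describe the deformations. Let $e_j$ be the $j$th unit vector and $e$ the vector of all ones. Fix $\varepsilon\in(0,\frac12)$ and put
$$\gamma=1-2\varepsilon .$$
For $j=1,\dots,n$ and $s\in\{\pm1\}$, consider vectors
$$u_j^s=s\,e_j+w_j^s,\qquad w_j^s=\sum_{l<j}w_{jl}^s e_l ,$$
and numbers $b_j$. For $\delta\in\{\pm1\}^n$, let $y(\delta)$ solve the triangular system $u_j^{\delta_j}y=b_j$ $(j=1,\dots,n)$. We write $\delta\diamond i$ for $\delta$ with entry $i$ flipped, and $P(\delta)$, $\tau(\delta)$ for the values at $y(\delta)$.

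**Definition 2.1** *The set $C=\{y: u_j^sy\le b_j \text{ for all } j,s\}$ is an* $\varepsilon$-cube *if*

*(C1) $\sum_{l<j}|w_{jl}^s|\,\varepsilon^{l-j}\le1$ for all $j,s$;*

*(C2) $1-\varepsilon\le b_j\le1$ for all $j$, and $y(\delta)\in[-1,1]^n$ for all $\delta$.* □

By (C1), $\|w_j^s\|_1\le\varepsilon$. Put $d_j=u_j^++u_j^-=w_j^++w_j^-$. Then
$$b_j-u_j^{-\delta_j}y(\delta)=2b_j-d_jy(\delta)\ge2\gamma>0. \tag{2.1}$$
So $y(\delta)$ is a nondegenerate vertex, and its edges lead to the points $y(\delta\diamond j)$. It follows that $C$ is a combinatorial cube, and $C^*$ is a combinatorial octahedron with vertices $u_j^s/b_j$. These vertices have $1$-norm at most $(1+\varepsilon)/(1-\varepsilon)$. Hence
$$\|\bar x\|_1\le3\quad\text{and}\quad P(\delta)\le4\qquad\text{for all }\bar x\in C^*\text{ and all }\delta. \tag{2.2}$$

**Example 2.2** The Klee–Minty cube is given by
$$\varepsilon\xi_{j-1}\le\xi_j\le1-\varepsilon\xi_{j-1}\qquad(j=1,\dots,n),$$
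with $\xi_0=0$. In the coordinates $y=2\xi-e$ it is an $\varepsilon$-cube, which we call $C_{KM}$. We have $b_1=1$, and $w_j^s=\varepsilon e_{j-1}$, $b_j=1-\varepsilon$ for $j\ge2$. At a vertex, $\xi_j$ is at its lower bound if $\delta_j=-$ and at its upper bound if $\delta_j=+$. We shall use two classical facts.

- Flipping $i$ changes $\xi_i$ by an amount between $\gamma$ and $1$ in absolute value. For $l>i$ it changes $\xi_l$ by $\varepsilon^{l-i}$ times that amount.
- Fix all entries of $\delta$ except those in $\{j-k+1,\dots,j\}$. The reflected Gray code on these $k$ entries starts with all of them $-$ and ends with a single $+$, in position $j$. Each of its $2^k-1$ flips increases $\xi_j$.

In particular, $h(C_{KM},0)=2^n-1$. □

**Example 2.3** Goldfarb's cubes [1, 12] have a planar projection with $2^n$ vertices. They include the cubes
$$\tfrac13(\xi_{j-1}-\mu\xi_{j-2})\le\xi_j\le1-\tfrac13(\xi_{j-1}-\mu\xi_{j-2}),$$
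with $\xi_0=\xi_{-1}=0$ and $0<\mu<1/12$. By induction, the points defined by choosing one equality for each $j$ satisfy $0\le\xi_{j-1}/6\le\xi_j\le1$. Also $\frac1{3\varepsilon}+\frac1{36\varepsilon^2}<1$ for $\varepsilon=0.41$. So in the coordinates $y=2\xi-e$ these are $0.41$-cubes, and $\alpha<0.78$. □

We close this section with the work nearest to ours. Bounds for all objectives and all pivot rules are known for zonotopes [6]. Foniok, Fukuda, Gärtner and Lüthi [10] prove a bound of $2n$ for every simple principal pivot rule on linear complementarity problems with a K-matrix. Our lower bound shows that, for fixed $\varepsilon$, no linear bound holds for any projective image of $C_{KM}$.

Other results concern particular rules. Random-Edge takes $\Theta(n^2)$ expected steps on $C_{KM}$, for the standard objective and a random initial vertex [5, 11]. Chen and Xia [8] prove a linear bound for a largest-violation flip rule under a contraction hypothesis, and show that the least-index rule remains exponential there. The smoothed analysis of Spielman and Teng [15] perturbs all constraints and treats the shadow vertex rule. In our setting only the $n$ entries of $\bar x$ are chosen, and the objective and the rule may depend on them.

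## 3 Flipping the facets of a deformed octahedron

### 3.1 An upper bound

Let $C$ be an $\varepsilon$-cube. The idea is to regard $\tau$ as a clock. Whether entry $j$ can be flipped depends on the sign of a residual. A flip of an entry $i>j$ disturbs this residual, but it also advances the clock, and the residual drifts as the clock advances. When $i-j$ is large, the drift outweighs the disturbance.

For a facet $\delta$ and an index $j$, define the *residual* $r_j(\delta,\cdot)$ as the linear function on $\mathbb R^n$ with
$$r_j(\delta,e_l)=0\ \ (l<j),\qquad r_j(\delta,e_j)=1,\qquad r_j(\delta,u_i^{\delta_i})=0\ \ (i>j).$$
It depends only on $\delta_{j+1},\dots,\delta_n$. Its value at $u_i^{\delta_i}$ is $\delta_j$ for $i=j$ and $0$ otherwise. So every $z\in\mathbb R^n$ satisfies
$$z=\sum_j\delta_j\,r_j(\delta,z)\,u_j^{\delta_j}. \tag{3.1}$$

**Lemma 3.1** *The following hold.*

*(1) For $i\ge j$, the number $r_j(\delta,e_i)$ depends only on $\delta_{j+1},\dots,\delta_i$, and $|r_j(\delta,e_i)|\le\varepsilon^{i-j}$.*

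*(2) For $i>j$, the number $\kappa_{ji}(\delta)=r_j(\delta,d_i)$ depends only on $\delta_{j+1},\dots,\delta_{i-1}$, and $|\kappa_{ji}(\delta)|\le2\varepsilon^{i-j}$. For every $z$,*
$$r_j(\delta\diamond i,z)=r_j(\delta,z)+\kappa_{ji}(\delta)\,\delta_i\,r_i(\delta,z). \tag{3.2}$$

*(3) Let $z=a+\tau(\delta)\bar x$ and $\Delta=\tau(\delta\diamond i)-\tau(\delta)$. Then $\Delta>0$ if and only if $\delta_ir_i(\delta,z)<0$. In that case $|r_i(\delta,z)|\le2\Delta/\gamma$.*

**Proof** We prove (1) by induction on $i$, the case $i=j$ being trivial. Suppose that it holds below $i$. Then $r_j(\delta,w_i^s)$ depends only on $s$ and $\delta_{j+1},\dots,\delta_{i-1}$, and by (C1)
$$|r_j(\delta,w_i^s)|\le\sum_{l=j}^{i-1}|w_{il}^s|\,\varepsilon^{l-j}\le\varepsilon^{i-j}.$$
Since $r_j(\delta,e_i)=-\delta_ir_j(\delta,w_i^{\delta_i})$, this proves (1). Since $d_i=w_i^++w_i^-$, it also proves the first sentence of (2).

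It suffices to check (3.2) on the basis $u_l^{\delta_l}$ $(l=1,\dots,n)$. For $l=j$ both sides are $\delta_j$, and for $l\ne i,j$ both are $0$. For $l=i$ both are $\kappa_{ji}(\delta)$, because $u_i^{\delta_i}=d_i-u_i^{-\delta_i}$.

For (3), put $y=y(\delta)$, $y'=y(\delta\diamond i)$ and $g=b_i-u_i^{\delta_i}y'$. The product $(y'-y)u_l^{\delta_l}$ is $-g$ for $l=i$ and $0$ otherwise. Hence (3.1) gives $(y'-y)z=-g\,\delta_ir_i(\delta,z)$. On the other hand, $yz=\tau(\delta)$ and
$$y'z-\tau(\delta)=Q(y')-\tau(\delta)P(y')=P(y')\Delta .$$
Thus $P(y')\Delta=-g\,\delta_ir_i(\delta,z)$. Now $g\ge2\gamma$ by (2.1), and $0<P(y')\le4$ by (2.2). □

Fix a run $\delta^0,\dots,\delta^T$ from $\bar x$ with direction $a$. Put $\tau_t=\tau(\delta^t)$ and $z^t=a+\tau_t\bar x$.

A *pattern at $j$* is a sign vector $\sigma=(\sigma_{j+1},\dots,\sigma_{j+k})$, whose length $k$ lies between $0$ and $n-j$. Let $\delta[\sigma]$ be $\delta$ with its entries $j+1,\dots,j+k$ replaced by $\sigma$. Define
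$$f_\sigma(t)=r_j(\delta^t[\sigma],z^t),\qquad A_\sigma(x)=\sum_{i=j}^{j+k}r_j(\delta[\sigma],e_i)\,x_i .$$
Thus $f_\sigma$ is the residual of $j$, evaluated as if the next $k$ entries were frozen at $\sigma$. By Lemma 3.1(1), the linear function $A_\sigma$ does not depend on $\delta$.

**Definition 3.2** *A pattern $\sigma$ at $j$ of length $k$ is* critical *if $j+k<n$ and $|A_\sigma(\bar x)|\le7\varepsilon^{k+1}/\gamma$. We denote by $N(\bar x)$ the number of critical patterns, summed over all $j$.* □

Notice that $N(\bar x)$ depends neither on $a$ nor on the run.

**Lemma 3.3** *If $\sigma$ is not critical, then $f_\sigma$ is monotone in $t$.*

**Proof** If $j+k=n$, then $f_\sigma(t)$ is an affine function of $\tau_t$. Suppose $j+k<n$. Let step $t$ flip entry $i$, and put $\Delta=\tau_{t+1}-\tau_t>0$. Then
$$f_\sigma(t+1)-f_\sigma(t)=\Big[r_j(\delta^{t+1}[\sigma],z^t)-r_j(\delta^t[\sigma],z^t)\Big]+\Delta\,r_j(\delta^{t+1}[\sigma],\bar x).$$
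If $i\le j+k$, the bracket vanishes. If $i>j+k$, then $\delta^{t+1}[\sigma]=\delta^t[\sigma]\diamond i$ and $r_i(\delta^t[\sigma],\cdot)=r_i(\delta^t,\cdot)$. So by Lemma 3.1(2) and (3), the bracket is at most $4\varepsilon^{k+1}\Delta/\gamma$ in absolute value.

By Lemma 3.1(1) and (2.2), $r_j(\delta^{t+1}[\sigma],\bar x)$ differs from $A_\sigma(\bar x)$ by at most $3\varepsilon^{k+1}$. Therefore
$$|f_\sigma(t+1)-f_\sigma(t)-\Delta A_\sigma(\bar x)|\le7\varepsilon^{k+1}\Delta/\gamma<\Delta\,|A_\sigma(\bar x)| ,$$
and every increment of $f_\sigma$ has the sign of $A_\sigma(\bar x)$. □

An *upcrossing* of a sequence $f$ is a $t$ with $f(t)<0\le f(t+1)$. A *downcrossing* is a $t$ with $f(t)\ge0>f(t+1)$. The two kinds alternate, so their numbers differ by at most one. Let $\operatorname{cr}(f)$ be the larger number.

Write $\sigma+$ and $\sigma-$ for the two extensions of $\sigma$ by one sign. The sequence $f_\sigma$ may switch between $f_{\sigma+}$ and $f_{\sigma-}$ very often. The next lemma shows that the number of switches is irrelevant, because they all push $f_\sigma$ the same way.

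**Lemma 3.4** *If $\sigma$ is a pattern at $j$ of length $k<n-j$, then*
$$\operatorname{cr}(f_\sigma)\le\operatorname{cr}(f_{\sigma+})+\operatorname{cr}(f_{\sigma-})+1.$$

**Proof** Put $i=j+k+1$. By Lemma 3.1(2), $\kappa=\kappa_{ji}(\delta[\sigma])$ does not depend on $\delta$. Consider a step $t$, and let $s=\delta_i^{t+1}$. Then $f_{\sigma s}(t+1)=f_\sigma(t+1)$. If the step does not flip $i$, then also $f_{\sigma s}(t)=f_\sigma(t)$. If it does, then (3.2) and Lemma 3.1(3) give
$$f_{\sigma s}(t)=f_\sigma(t)-\kappa\,|r_i(\delta^t,z^t)| .$$

**Case 1** $\kappa\ge0$. Then $f_{\sigma s}(t)\le f_\sigma(t)$ at every step. So every upcrossing of $f_\sigma$ is an upcrossing of $f_{\sigma+}$ or of $f_{\sigma-}$.

**Case 2** $\kappa<0$. Then $f_{\sigma s}(t)\ge f_\sigma(t)$ at every step, and the same holds for downcrossings.

In either case $f_\sigma$ has at most one more crossing of the other kind. □

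**Theorem 3.5** *For every $\varepsilon$-cube $C$ and every $\bar x\in\operatorname{int}C^*$,*
$$h(C,\bar x)\le3n+4N(\bar x).$$

**Proof** Fix $j$. Let $N_\sigma$ be the number of critical patterns at $j$ that extend $\sigma$, including $\sigma$ itself. We show by downward induction on the length of $\sigma$ that $\operatorname{cr}(f_\sigma)\le2N_\sigma+1$. If $\sigma$ is not critical, then $\operatorname{cr}(f_\sigma)\le1$ by Lemma 3.3. If it is critical, then Lemma 3.4 gives
$$\operatorname{cr}(f_\sigma)\le2N_{\sigma+}+2N_{\sigma-}+3=2N_\sigma+1.$$

For the empty pattern, $f_\emptyset(t)=r_j(\delta^t,z^t)$. By Lemma 3.1(3), it has opposite signs at any two consecutive flips of $j$. So $j$ is flipped at most $1+2\operatorname{cr}(f_\emptyset)\le3+4N_\emptyset$ times. Summing over $j$ proves the claim. □

It remains to count the critical patterns. We introduce a parameter $\eta$ that limits how far the starting point may move from the center. For $\eta=1$ there is no restriction.

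**Theorem 3.6** *Let $C$ be an $\varepsilon$-cube, let $0<\eta\le1$, and put $H=112\,\gamma^{-3}\,n\,(n/\eta)^\alpha$.*

*(1) For $\bar x=\frac{\eta}{2n}e\in\eta C^*$ we have $h(C,\bar x)\le H$.*

*(2) If $\bar x$ is uniformly distributed in $\eta C^*$, then $\mathbb E\,h(C,\bar x)\le H$.*

**Proof** Put $B=14n/(\eta\gamma^2)$. We claim that in both cases a given pattern $\sigma$ at $j$ of length $k$ is critical with probability at most $B\varepsilon^{k+1}$. In (1) this probability is $0$ or $1$.

In (1), $y\bar x\le\eta/2$ on $C$ by (C2), so $\bar x\in\operatorname{int}\eta C^*$. By Lemma 3.1(1),
$$A_\sigma(\bar x)\ge\frac\eta{2n}\Big(1-\frac\varepsilon{1-\varepsilon}\Big)\ge\frac{\eta\gamma}{2n}.$$
So $\sigma$ can be critical only if $B\varepsilon^{k+1}\ge1$.

In (2) we use a standard fact. If a linear function maps a convex body in $\mathbb R^n$ onto an interval of length $W$, then its value at a uniform point of the body has density at most $n/W$. Indeed, the body contains the two cones over any level section with apexes at a maximizer and a minimizer. Since $A_\sigma(u_j^s)=s$ and $b_j\le1$, we have $W\ge2\eta$ on $\eta C^*$. So $\sigma$ is critical with probability at most $7n\varepsilon^{k+1}/(\eta\gamma)$. This proves the claim.

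Let $\ell=\lfloor\log_{1/\varepsilon}B\rfloor$, so that $B\varepsilon^{\ell+1}<1$ and $2^\ell\le B^\alpha$. The expected number of critical patterns at $j$ is at most
$$\sum_{k<\ell}2^k+\sum_{k\ge\ell}2^k\varepsilon^{k-\ell}=2^\ell-1+\frac{2^\ell}\gamma\le\frac{2B^\alpha}\gamma-1 .$$
Theorem 3.5 now gives the bound $8nB^\alpha/\gamma\le H$. □

**Example 2.2 continued** For $\bar x=e/(2n)$, the denominator $P$ is proportional to $3n-2\sum_j\xi_j$. Divide any affine objective on the Klee–Minty cube by this function. Then every monotone path has length $O(n^{1+\alpha})$. On the cubes of Example 2.3, the same denominator gives $O(n^{1.78})$. □

### 3.2 A matching lower bound

We now show that no starting point improves on Theorem 3.6 for $C_{KM}$ by more than a constant factor, unless $\eta$ is exponentially small. The run that we construct consists of $\Omega(n)$ short pieces of the Gray code.

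**Theorem 3.7** *For every $\varepsilon\in(0,\frac12)$ there is a $c>0$ with the following property. If $n\ge1/(c\varepsilon)$ and $0<\eta\le1$, then every starting point $\bar x\in\eta C_{KM}^*$ satisfies*
$$h(C_{KM},\bar x)\ge cn\cdot\min\{(cn/\eta)^\alpha,\ 2^{cn}\}.$$

**Proof** Put $L=\lceil25/(\varepsilon\gamma)\rceil$, $c=1/(8L)$ and $m=\lfloor n/L\rfloor$. Then $m/4\ge cn\ge1/\varepsilon$.

First we find a face on which $P$ varies little. By Example 2.2, flipping $i$ changes $P$ by at most
$$p_i=2\sum_{l\ge i}\varepsilon^{l-i}|\bar x_l| .$$
By (2.2), $\sum_ip_i\le4\|\bar x\|_1\le12\eta$. So among $L$ disjoint blocks of $m$ consecutive indices there is one, $I=\{q-m+1,\dots,q\}$, with
$$\sum_{i\in I}2p_i<\eta\varepsilon\gamma. \tag{3.3}$$
Since $P=1$ at the interior point $y=0$, some vertex has $P\ge1$. Let $F$ be the face through this vertex on which only the entries in $I$ vary. By (3.3), $P\ge\frac12$ on $F$.

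Next we choose the direction. Let $\xi^0$ be the vertex of $F$ with no $+$ in $I$, and put $\varphi=\xi_q-\xi_q^0$. Write $\varphi=\varphi_0+vy$, and take $a=v+\varphi_0\bar x$. Then $\tau=\varphi/P-\varphi_0$, so it suffices to make $\varphi/P$ increase.

Consider a vertex of $F$ whose last $+$ within $I$ is in position $j$. There $\varphi=\varepsilon^{q-j}(\xi_j-\xi_j^0)$ and $\xi_j\ge1-\varepsilon>\varepsilon\ge\xi_j^0$. Hence
$$0<\varphi\le\varepsilon^{q-j}. \tag{3.4}$$

Let $\delta^{(j)}$ be the vertex of $F$ whose only $+$ within $I$ is in position $j$. For $k\ge1$ and $j,\,j-k\in I$, define *stage $j$ of depth $k$* as follows. Start at $\delta^{(j-1)}$, flip $j$, and then follow the Gray code on the entries $j-k,\dots,j-1$ backwards. The stage has $2^k$ flips and ends at $\delta^{(j)}$.

The first flip of the stage increases $\xi_j$. The others decrease $\xi_{j-1}$ while $\delta_j=+$, so they also increase $\xi_j$. Throughout the stage $\xi_q=\varepsilon^{q-j}\xi_j$. Thus a flip of entry $i$ increases $\varphi$ by at least $\gamma\varepsilon^{q-i}$. By (3.4) it multiplies $\varphi$ by at least $1+\gamma\varepsilon^{j-i}$, while it multiplies $P$ by at most $1+2p_i$. So the stage is a run provided that
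$$2p_{j-d}<\gamma\varepsilon^d\qquad(d=0,\dots,k). \tag{3.5}$$

By (3.3), these inequalities always hold for $d=0$ and $d=1$. For a given $d\ge2$, they fail for fewer than $\eta\varepsilon^{1-d}$ values of $j$. Put
$$\ell=\Big\lfloor\min\Big\{\log_{1/\varepsilon}\frac m{4\eta},\ \frac m4\Big\}\Big\rfloor\ge1 .$$
At least $3m/4$ indices $j\in I$ have $j-\ell\in I$. The number of them that violate (3.5) for $k=\ell$ is at most
$$\sum_{d=2}^{\ell}\eta\varepsilon^{1-d}\le\eta\varepsilon^{-\ell}\le m/4 .$$

Now concatenate the stages $j=q-m+2,\dots,q$, using depth $\ell$ where this is possible and (3.5) holds, and depth $1$ elsewhere. At least $m/2$ stages have depth $\ell$. So we obtain a run of length at least
$$\frac m2\,2^\ell\ge\frac m4\min\Big\{\Big(\frac m{4\eta}\Big)^\alpha,\ 2^{m/4}\Big\},$$
as required. □

Theorems 3.6 and 3.7 together give our main result.

**Corollary 3.8** *Fix $\varepsilon\in(0,\frac12)$. The following hold, with constants that depend only on $\varepsilon$.*

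*(1) The minimum and the mean of $h(C_{KM},\bar x)$ over $\bar x\in\operatorname{int}C_{KM}^*$ are both $\Theta(n^{1+\alpha})$. In particular, the least height of a projective image of the Klee–Minty cube is $\Theta(n^{1+\alpha})$.*

*(2) If $0<\eta\le1$ and $(n/\eta)^\alpha\le2^{cn}$, then the minimum and the mean over the starting points in $\eta C_{KM}^*$ are both $\Theta(n(n/\eta)^\alpha)$.* □

Part (2) describes how the exponential behavior builds up as the starting point approaches the center. A random displacement of inverse polynomial size already makes the expected worst case polynomial.

## 4 The expanded octahedron

We return to the setting and the scaling of [3]. Let $K=[-\frac12,\frac12]^n$ and $K^*=\{x:\delta x\le n/2\ \ \forall\delta\in\{\pm1\}^n\}$. For $\bar x\in\operatorname{int}K^*$ we now have
$$P(\delta)=n/2-\delta\bar x\in(0,n),\qquad Q(\delta)=\delta a,\qquad\tau=Q/P .$$
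An expanded octahedron is obtained by discarding the facets whose 0–1 points violate certain inequalities. Moving among the remaining facets may require flipping several entries at once.

A *$k$-run* is a sequence of facets of $K^*$ along which $\tau$ increases strictly, and in which consecutive facets differ in at most $k$ entries. An upper bound for $k$-runs holds whichever facets are discarded. We keep the notation $\tau_t$ and $z^t$ of Section 3. For $z=a+\tau(\delta)\bar x$ we have
$$P(\delta')\,\big(\tau(\delta')-\tau(\delta)\big)=(\delta'-\delta)z. \tag{4.1}$$
Both proofs below exploit the fact that $z^t$ moves along a line, as is usual in parametric optimization [14].

In [3], First-Facet is extended to the expanded octahedron by means of single and double flips, without a bound on their number. Balas and Zoltners [4] give an $O(n^2)$ algorithm of a different kind. The missing bound on the number of flips follows from a count of inversions.

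**Theorem 4.1** *For every $\bar x\in\operatorname{int}K^*$, every $2$-run has length at most $n(3n+1)/2$.*

**Proof** Put $\beta_i=\delta_iz_i$. Let $\Phi(\delta,z)$ be the number of sets $I$ with $1\le|I|\le2$ and $\sum_{i\in I}\beta_i<0$. Then $0\le\Phi\le n(n+1)/2$. By (4.1), each step flips one of the sets counted by $\Phi(\delta^t,z^t)$.

First carry out the flip with $z$ fixed. A single flip replaces $\beta_i<0$ by $-\beta_i$. A double flip, followed by an exchange of the two labels, replaces $\beta_i$ by $-\beta_j>\beta_i$ and $\beta_j$ by $-\beta_i>\beta_j$. In both cases no sum decreases, and the sum over $I$ becomes positive. So $\Phi$ drops by at least one.

Now move $z$ from $z^t$ to $z^{t+1}$. Then $\Phi$ grows by at most the number of the $2n^2$ functions $\pm z_i$, $\pm z_i\pm z_j$ that turn negative. Each of them is affine in $\tau$, so it turns negative at most once, and only if its slope is negative. At most $n^2$ of them have negative slope. So the total growth of $\Phi$ is at most $n^2$, and the claim follows. □

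**Example 4.2** The order $n^2$ is best possible. Take $\bar x=0$ and $a_i=i$, and keep the facets with exactly $\lfloor n/2\rfloor$ entries $+$. Moving these entries from the left end to the right end, one position at a time, is a $2$-run of length $\lfloor n^2/4\rfloor$.

Triple flips behave differently. Take $\bar x=0$ and $a_i=2^i$, keep all facets, and start with a single $-$ in position $n-1$. Repeatedly flip the first $-$, say in position $i$, and if $i\ge3$ flip $i-1$ and $i-2$ with it. Each step increases $\tau$, which stays positive. The number $T_i$ of steps needed to clear a first $-$ in position $i$ satisfies $T_1=T_2=1$ and $T_i=1+T_{i-1}+T_{i-2}$. So this $3$-run has exponential length. □

Once again the center is exceptional. The reason is that the denominator cannot oscillate much.

**Lemma 4.3** *Let $D$ be a finite set of nonzero vectors, and let $\delta^0,\dots,\delta^T$ be a $k$-run with $\delta^{t+1}-\delta^t\in\pm D$ for all $t$. Then*
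$$\sum_t|P(\delta^{t+1})-P(\delta^t)|\le(3|D|+2)\,n .$$

**Proof** For each $d\in D$ with $d\bar x\ne0$, mark the root of the function $\theta\mapsto d(a+\theta\bar x)$. The marks cut $[\tau_0,\tau_T]$ into at most $|D|+1$ closed intervals. At most $|D|$ steps jump over a mark, and each contributes at most $n$ to the sum.

Consider the steps that begin and end in one interval $[\theta',\theta'']$. Put $G_\theta=Q-\theta P=(\tau-\theta)P$. A step $d=\delta^{t+1}-\delta^t$ changes $G_\theta$ by $d(a+\theta\bar x)$. This expression is positive at $\theta=\tau_t$ by (4.1), and has no root inside the interval. So neither $G_{\theta'}$ nor $G_{\theta''}$ decreases during these steps. Each stays in a range of length $n(\theta''-\theta')$. Since
$$P=\frac{G_{\theta'}-G_{\theta''}}{\theta''-\theta'},$$
these steps contribute at most $2n$ in total. □

**Theorem 4.4** *Let $\bar x$ be uniformly distributed in $K$, let $1\le k\le n$, and let $0<\rho<1$. With probability at least $1-\rho$, all $k$-runs from $\bar x$, for all directions, have length at most $5n^{2k+1}/\rho$.*

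**Proof** Let $D$ contain one vector from each pair $\pm d$, where $d\in\{0,\pm2\}^n$ has between $1$ and $k$ nonzero entries. Then $|D|=\sum_{i=1}^k2^{i-1}\binom ni\le n^k$.

Conditioning on all entries of $\bar x$ except one in the support of $d$ gives $\Pr(|d\bar x|\le s)\le s$. So with probability at least $1-\rho$, every step changes $P$ by more than $\rho/|D|$. Lemma 4.3 then gives $T\le(3|D|+2)|D|\,n/\rho\le5n^{2k+1}/\rho$. □

The union bound over all moves is familiar from the smoothed analysis of local search [9]. There it shows that each step improves the objective substantially. Here the direction may be chosen after $\bar x$, and improvements can be arbitrarily small. The bound is applied to the denominator instead.

## 5 An octahedron without a good starting point

One might hope that every combinatorial octahedron has a starting point from which all runs are short. This is false even for triangular deformations, so conditions (C1) and (C2) cannot simply be dropped.

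**Theorem 5.1** *For $n=2m+1$ there is a combinatorial $n$-cube $C$, given by a triangular system, such that $h(C,\bar x)\ge2^m-1$ for every $\bar x\in\operatorname{int}C^*$.*

**Proof** Let $W\subseteq[0,1]^m$ be the Klee–Minty cube with $\varepsilon=1/3$, in the coordinates $\xi$, and let $\omega=3^{-m}$. Let $C$ be
$$\{(s,\xi,\xi'):\ 0\le s\le1,\ \ \xi\in(s+\omega)W,\ \ \xi'\in(1-s+\omega)W\},$$
translated so that $0$ is an interior point. Each variable lies between two affine functions of the preceding variables, and these two bounds never meet. So $C$ is a combinatorial cube.

Fix $\bar x$, and write the denominator as $P=p_0+ps+v\xi+v'\xi'$. Let $R$ and $R'$ be the lengths of the ranges of $v$ and $v'$ on $W$. By symmetry we may assume $R\le R'$.

Consider the face on which $s=0$ and $\xi'$ is a vertex of $(1+\omega)W$ that maximizes $v'$. This face is a copy of $\omega W$, so $P$ varies on it by at most $\omega R$. Moving $\xi'$ to a minimizer of $v'$ lowers $P$ by $(1+\omega)R'$ and leaves it positive. Hence $P>R$ on the face, and each flip within the face multiplies $P$ by less than $1+\omega$.

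Now follow the Gray code through the $2^m$ vertices of the face. The function $\varphi=\xi_m/\omega$ stays in $[0,1]$, and by Example 2.2 each flip increases it by at least $3^{-m}=\omega$. So after each flip $\varphi$ is positive and at least $1+\omega$ times its previous value. Therefore $\varphi/P$ increases strictly. As in the proof of Theorem 3.7, this path is a run. □

## 6 Conclusions

The starting point of the ray can decide whether flipping is polynomial or exponential.

- For the Klee–Minty cube with fixed $\varepsilon<\frac12$, the longest run has length $2^n-1$ from the center, and $\Theta(n^{1+\alpha})$ from the best starting point and on the average.
- On expanded octahedra, single and double flips take $O(n^2)$ steps from every interior point of $K^*$. Flips of any fixed size take polynomially many steps from most points of $K$, although triple flips can take exponentially many from the center.
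- Some combinatorial cubes have exponential height in every projective image.

Moving the starting point may change which facet is met first, so these results do not give an algorithm for a prescribed linear objective. We leave open whether a good starting point still exists when the geometric decay in (C1) is weakened to $\|w_j^s\|_1\le\varepsilon$.
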